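\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Direct Proof of the Carleman Estimate for Backward Anisotropic Stochastic Parabolic Equations with Dynamic Boundary Conditions and Surface Diffusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boulite, Elgrou, Maniar and Rhandi obtained a global Carleman estimate for backward stochastic parabolic equations with dynamic boundary conditions and with sources in divergence form in the bulk and on the surface. They first treat square integrable sources, and then reach the general case through an auxiliary null controllability problem. We give a short proof in one stage. It\^o's formula is applied to the Moreau--Yosida regularization of the usual Carleman energy, a quadratic form that is bounded on $\LL$ and can be used directly for weak solutions. The main part of its drift splits exactly into two terms, and both are estimated at a fixed time. The diffusion matrices are assumed to be deterministic, independent of time, symmetric, uniformly elliptic and of class $C^1$, both in the bulk and on the surface. We recover the whole estimate, with the same range of parameters and a constant independent of the final time, and we improve the power of the second parameter in two terms.
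\end{abstract}

\section{Introduction and Main Result}

Let $T>0$ and $N\ge2$, and let $G\subset\mathbb{R}^N$ be a bounded domain whose boundary $\Gamma$ is of class $C^4$. We write $\nu$ for the outward unit normal, $d\sigma$ for the surface measure and $\nabla_\Gamma$ for the tangential gradient. The observation region is a nonempty open set $\B\Subset G$, and
\[
Q:=(0,T)\times G,\qquad \Sigma:=(0,T)\times\Gamma .
\]

The noise is a real Brownian motion $W$ on a complete probability space $(\Omega,\F,\mathbb{P})$, with augmented natural filtration $\{\F_t\}_{t\ge0}$. A subscript $\F$ indicates a space of adapted processes, which we take progressively measurable. The state spaces are
\[
\LL:=L^2(G)\times L^2(\Gamma),\qquad
\HH^1:=\{(v,v_\Gamma)\in H^1(G)\times H^1(\Gamma):\ v_\Gamma=v|_\Gamma\},
\]
and $\HH^{-1}$ is the dual of $\HH^1$, so that $\HH^1\subset\LL\subset\HH^{-1}$.

The diffusion matrices $\A=\A(x)$ and $\A_\Gamma=\A_\Gamma(x)$ are subject to two conditions.
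\begin{enumerate}
\item They are symmetric $N\times N$ matrices with entries in $C^1(\overline G)$ and $C^1(\Gamma)$, of norms at most $M$ and $M_\Gamma$ respectively.
\item For some $\beta_0>0$, one has $\A\ge\beta_0 I_N$ on $\overline G$ and $\A_\Gamma\ge\beta_0 I_N$ on $\Gamma$.
\end{enumerate}
With $\partial_\nu^\A z:=\A\nabla z\cdot\nu$, the equation under study is
\begin{equation}\label{eq}
\begin{cases}
dz+\nabla\cdot(\A\nabla z)\,dt=(F_1+\nabla\cdot F)\,dt+Z\,dW(t)&\text{in }Q,\\[2pt]
dz_\Gamma+\nabla_\Gamma\cdot(\A_\Gamma\nabla_\Gamma z_\Gamma)\,dt-\partial_\nu^\A z\,dt
=(F_2-F\cdot\nu+\nabla_\Gamma\cdot F_\Gamma)\,dt+\widehat Z\,dW(t)&\text{on }\Sigma,\\[2pt]
z_\Gamma=z|_\Gamma&\text{on }\Sigma,\\[2pt]
(z,z_\Gamma)|_{t=T}=(z_T,z_{\Gamma,T}),
\end{cases}
\end{equation}
where
\begin{equation}\label{data}
(z_T,z_{\Gamma,T})\in L^2_{\F_T}(\Omega;\LL),\qquad
(F_1,F_2)\in L^2_\F(0,T;\LL),\qquad
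(F,F_\Gamma)\in L^2_\F(0,T;\LL)^N .
\end{equation}
Solutions are understood in the weak sense of \cite{BEMR}, recalled in Definition~\ref{weak}.

The weights are built from a function constructed by Fursikov and Imanuvilov \cite[Lemma~1.1]{FI}.

\begin{lm}\label{psi}
Given a nonempty open set $G_1\Subset G$, one can find $\psi\in C^4(\overline G)$ that is positive in $G$, vanishes on $\Gamma$, and has no critical point in $\overline G\setminus G_1$.
\end{lm}

We fix $G_1\Subset\B$ and such a function $\psi$. Dependence on these choices is counted as dependence on $G$ and $\B$. For $\lambda,\mu\ge1$, put
\begin{equation}\label{weights}
\gamma:=\frac1{t(T-t)},\qquad
\varphi:=e^{\mu\psi}\gamma,\qquad
\ell:=\lambda\bigl(e^{\mu\psi}-e^{2\mu\|\psi\|_\infty}\bigr)\gamma,\qquad
\theta:=e^{\ell}.
\end{equation}
Our purpose is to give a short proof of the following theorem.

\begin{thm}\label{main}
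Under the above assumptions, there are $\mu_0,\lambda_0\ge1$ and $C>0$, determined by $G$, $\B$, $\beta_0$, $M$ and $M_\Gamma$, with the following property. If
\[
\mu\ge\mu_0,\qquad \lambda\ge\lambda_0\bigl(e^{2\mu\|\psi\|_\infty}T+T^2\bigr),
\]
then every weak solution of \eqref{eq} with data \eqref{data} satisfies
\begin{equation}\label{carleman}
\begin{aligned}
&\E\iint_Q\theta^2\bigl(\lambda^3\mu^4\varphi^3z^2+\lambda\mu^2\varphi|\nabla z|^2\bigr)\,dx\,dt
+\E\iint_\Sigma\theta^2\bigl(\lambda^3\mu^3\varphi^3z_\Gamma^2+\lambda\mu\varphi|\nabla_\Gamma z_\Gamma|^2\bigr)\,d\sigma\,dt\\
&\le C\bigg[\lambda^3\mu^4\,\E\int_0^T\!\!\int_\B\theta^2\varphi^3z^2\,dx\,dt
+\E\iint_Q\theta^2\bigl(F_1^2+\lambda^2\mu^2\varphi^2|F|^2+\lambda^2\mu^2\varphi^2Z^2\bigr)\,dx\,dt\\
&\qquad\quad+\E\iint_\Sigma\theta^2\bigl(F_2^2+\lambda^2\mu^2\varphi^2|F_\Gamma|^2+\lambda^2\varphi^2\widehat Z^2\bigr)\,d\sigma\,dt\bigg].
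\end{aligned}
\end{equation}
\end{thm}

This contains the main theorem of Boulite, Elgrou, Maniar and Rhandi \cite[Theorem~1.1]{BEMR}. There $\A$ is of class $C^2$, the coefficient of $|\nabla z|^2$ is $\lambda\mu\varphi$, and that of $\widehat Z^2$ is $\lambda^2\mu^2\varphi^2$.

For \emph{deterministic} equations with dynamic boundary conditions and square integrable sources, estimates of this type are due to Maniar, Meyries and Schnaubelt \cite{MMS}, and to Ait Ben Hassi, Chorfi, Maniar and Oukdach \cite{ACMO} in the anisotropic case. For \emph{stochastic} equations, the weighted identity method was developed by Tang and Zhang \cite{TZ} and carried over to dynamic boundary conditions in \cite{BBEM1}. Sources in a negative Sobolev space are usually added afterwards by duality, following Imanuvilov and Yamamoto \cite{IY}. Stochastic versions of the duality argument appear in \cite{Liu,BBEM2,BEM}.

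The proof in \cite{BEMR} has these two stages. The first derives the case $F=F_\Gamma=0$ from two pointwise stochastic identities, estimates of nine boundary terms and a local energy inequality. The second constructs null controls for an auxiliary forward equation, using penalized optimal control problems, weighted bounds for their optimality systems and a weak limit. It concludes by duality and one more energy estimate.

We need neither a preliminary Carleman estimate nor a control problem. The function $h=\theta z$ solves
\[
dh=(Sh+Kh+g)\,dt+\theta\mathbf Z\,dW(t),
\]
where $S$ is symmetric, $K$ is antisymmetric, $g$ collects the sources and $\mathbf Z=(Z,\widehat Z)$. The classical method amounts to differentiating $\langle Sh,h\rangle$. This produces $\langle g,Sh\rangle$, which has no meaning when $g\in\HH^{-1}$. Two observations remove the difficulty.
\begin{itemize}
\item We differentiate instead the Moreau--Yosida regularization
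\[
\langle Ph,h\rangle=\min_{u\in\HH^1}\bigl\{\langle Su,u\rangle+\|\sqrt\rho\,(h-u)\|_{\LL}^2\bigr\},
\]
where $\rho$ is a fixed large multiple of $(\lambda\mu\varphi)^2$. The operator $P$ is bounded on $\LL$ and on $\HH^1$. Hence both $\langle g,Ph\rangle$ and the It\^o correction make sense for a weak solution.
\item If $u$ is the minimizer and $w=h-u$, then $Ph=Su=\rho w$. Testing the equation with $Ph$ therefore tests the regular part $u$ with the Carleman multiplier $Su$, and the rough part $w$ with the energy multiplier $\rho w$. No mixed term remains; see \eqref{split}.
\end{itemize}
Apart from Lemma~\ref{psi}, we use only It\^o's formula and textbook elliptic theory.

Several ingredients are borrowed. The bulk computation in Lemma~\ref{regular} is that of \cite{FI}. The use of surface diffusion to control the tangential gradient comes from \cite{MMS}, and the identity in \eqref{gram} is \cite[Lemma~2.3]{ACMO}. The operator form of the splitting $S+K$ is standard in logarithmic convexity arguments; see \cite{Phung}, and \cite{CEMZ} for dynamic boundary conditions. The regularization is classical \cite{Moreau}. A shift by a large multiple of the squared Carleman parameter was recently used by L\"u and Wang \cite{LW} to transfer Carleman estimates to numerical schemes. We are not aware of an earlier use of the form $\langle Ph,h\rangle$ to prove a Carleman estimate.

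\begin{rmk}
The null controllability and insensitizing control results of \cite[Theorems~1.2 and~1.3]{BEMR} use the Carleman estimate only through its statement. Theorem~\ref{main} can be substituted for it there, and we do not repeat those deductions.
\end{rmk}

\begin{rmk}
In \cite{BEMR}, the fields $F_\Gamma$ and $\A_\Gamma\nabla_\Gamma z_\Gamma$ are tangential, and the other case is left open \cite[Remark~1.1]{BEMR}. Our proof uses only the variational identity \eqref{var}, whether or not the fields are tangential. For general fields, the divergence formula on $\Gamma$ contains a curvature term, and \eqref{eq} leads to \eqref{var} with $F_2$ replaced by
\[
F_2+(\nabla_\Gamma\cdot\nu)\,(F_\Gamma-\A_\Gamma\nabla_\Gamma z_\Gamma)\cdot\nu .
\]
This adds $C\,\E\iint_\Sigma\theta^2(|F_\Gamma|^2+|\nabla_\Gamma z_\Gamma|^2)\,d\sigma\,dt$ to the right-hand side of \eqref{carleman}. Since $\lambda\mu\varphi\ge4\lambda_0$, the first part is bounded by a term already present, and the second is absorbed on the left after enlarging $\lambda_0$. So \eqref{carleman} holds in that case too.
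\end{rmk}

Section~\ref{s2} fixes the notation and derives the equation for $h$. Section~\ref{s3} proves two deterministic inequalities, one for $u$ and one for $w$. Section~\ref{s4} combines them to prove Theorem~\ref{main}.

\section{Preliminaries and the Conjugated Equation}\label{s2}

We regard a bulk--surface pair as one function on $\overline G=G\cup\Gamma$, equipped with the measure $dm=dx+d\sigma$. Thus $\LL=L^2(\overline G,dm)$, and we write $z$ for $(z,z_\Gamma)$. The norm of $\LL$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ denotes both its inner product and the pairing of $\HH^{-1}$ with $\HH^1$. Set
\[
Dv:=(\nabla v,\nabla_\Gamma v),\quad \mathbf A:=(\A,\A_\Gamma),\quad f:=(F_1,F_2),\quad \mathbf F:=(F,F_\Gamma),\quad \mathbf Z:=(Z,\widehat Z).
\]

\begin{df}\label{weak}
A weak solution of \eqref{eq} consists of
$z\in L^2_\F(\Omega;C([0,T];\LL))\cap L^2_\F(0,T;\HH^1)$, with the prescribed terminal value, and $\mathbf Z\in L^2_\F(0,T;\LL)$, such that for each $v\in\HH^1$,
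\begin{equation}\label{var}
d\langle z,v\rangle=\Bigl[\int(\mathbf ADz\cdot Dv+fv-\mathbf F\cdot Dv)\,dm\Bigr]dt+\langle\mathbf Z,v\rangle\,dW(t).
\end{equation}
\end{df}

We need two standard facts. The first is the polarized It\^o formula for the squared norm \cite[Theorem~4.2.5]{PR}.

\begin{lm}\label{ito}
For $i=1,2$, let $y_i\in L^2_\F(\Omega;C([t_1,t_2];\LL))\cap L^2_\F(t_1,t_2;\HH^1)$ satisfy $dy_i=b_i\,dt+Y_i\,dW(t)$ in $\HH^{-1}$, with $b_i\in L^2_\F(t_1,t_2;\HH^{-1})$ and $Y_i\in L^2_\F(t_1,t_2;\LL)$. Then
\[
\E\langle y_1,y_2\rangle\Big|_{t_1}^{t_2}=\E\int_{t_1}^{t_2}\bigl(\langle b_1,y_2\rangle+\langle b_2,y_1\rangle+\langle Y_1,Y_2\rangle\bigr)\,dt .
\]
\end{lm}

The second serves only to justify an integration by parts. Let $L_\Gamma:H^1(\Gamma)\to H^{-1}(\Gamma)$ be the operator of the form $\int_\Gamma\A_\Gamma\nabla_\Gamma u\cdot\nabla_\Gamma v\,d\sigma$.

\begin{lm}\label{ell}
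Let $u\in\HH^1$ and $r\in\LL$ satisfy $\int\mathbf ADu\cdot Dv\,dm=\langle r,v\rangle$ for all $v\in\HH^1$. Then $u\in H^2(G)$ and $r=\bigl(-\nabla\cdot(\A\nabla u),\,L_\Gamma u+\partial_\nu^\A u\bigr)$.
\end{lm}

\begin{proof}
Test functions supported in $G$ give the first component of $r$. Green's formula then defines $\partial_\nu^\A u\in H^{-1/2}(\Gamma)$ and gives the second, so $L_\Gamma u\in H^{-1/2}(\Gamma)$. The operator $(1+L_\Gamma)^{-1}$ maps $H^{-1}(\Gamma)$ to $H^1(\Gamma)$. It maps $L^2(\Gamma)$ to $H^2(\Gamma)$, by interior $H^2$ regularity for Lipschitz coefficients \cite[Theorem~8.8]{GT} applied in charts. By interpolation, $u|_\Gamma\in H^{3/2}(\Gamma)$, which is the trace space of $H^2(G)$. Global $H^2$ regularity for the Dirichlet problem with an $L^2$ source \cite[Theorem~8.12]{GT} now gives $u\in H^2(G)$.
\end{proof}

We shall take $\mu_0=\lambda_0=1/\eps$ for a small $\eps\in(0,1)$, so we assume from now on that
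\begin{equation}\label{range}
1\le\eps\mu,\qquad e^{2\mu\|\psi\|_\infty}T+T^2\le\eps\lambda .
\end{equation}
The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $G,\B,\beta_0,M,M_\Gamma$. In particular they do not depend on $\eps$. The phrase ``for small $\eps$'' refers to a threshold depending on the same five quantities.

Put $\tau:=\lambda\mu\varphi$. Then
\begin{equation}\label{space}
D\ell=\tau D\psi,\qquad D\tau=\mu\tau D\psi,\qquad D\psi=(\nabla\psi,0).
\end{equation}
Since $4T^{-2}\le\gamma\le\varphi$, $|\gamma'|\le T\gamma^2$ and $|\gamma''|\le2T^2\gamma^3$, condition \eqref{range} gives
\begin{equation}\label{size}
1\le\eps\mu,\qquad \mu\le\eps\tau,\qquad |\tau_t|\le\eps\tau^2,\qquad
|\ell_t|\le\eps\lambda^2\varphi^2\le\eps\tau^2,\qquad |\ell_{tt}|\le2\eps\tau^3 .
\end{equation}
Let $X:=\A\nabla\psi$ and $q:=X\cdot\nabla\psi$, both of class $C^1$ on $\overline G$. We introduce a potential $U$, whose bounds follow from \eqref{size}:
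\begin{equation}\label{U}
U:=(\tau^2q-\ell_t,\ -\ell_t),\qquad |U|\le C\tau^2,\qquad |U_t|\le C\eps\tau^3 .
\end{equation}
For $0<t<T$, define $S,K:\HH^1\to\HH^{-1}$ and $g\in\HH^{-1}$ by
\begin{align*}
\langle Su,v\rangle&:=\int(\mathbf ADu\cdot Dv-Uuv)\,dm,\\
\langle Ku,v\rangle&:=\int_G\tau\,(v\,X\cdot\nabla u-u\,X\cdot\nabla v)\,dx,\\
\langle g,v\rangle&:=\int\bigl(\theta fv-\mathbf F\cdot D(\theta v)\bigr)\,dm .
\end{align*}
By the divergence theorem, $K$ takes its values in $\LL$:
\begin{equation}\label{K}
Ku=\bigl(2\tau X\cdot\nabla u+u\,\nabla\cdot(\tau X),\ -\tau(X\cdot\nu)u\bigr).
\end{equation}
Finally let $h:=\theta z$. We have $\mathbf ADz\cdot D(\theta v)=\mathbf A(Dh-hD\ell)\cdot(Dv+vD\ell)$ and $dh=\ell_th\,dt+\theta\,dz$. So \eqref{var} becomes, on compact subintervals of $(0,T)$,
\begin{equation}\label{conj}
dh=(Sh+Kh+g)\,dt+\theta\mathbf Z\,dW(t)\qquad\text{in }\HH^{-1}.
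\end{equation}

\section{Intermediate Estimates at a Fixed Time}\label{s3}

In this section $t\in(0,T)$ is fixed and nothing is random. For $v\in\HH^1$, put
\begin{align*}
\I(v)&:=\mu\int_G\tau\bigl(|\nabla v|^2+\tau^2v^2\bigr)\,dx+\int_\Gamma\tau\bigl(|\nabla_\Gamma v|^2+\tau^2v^2\bigr)\,d\sigma,\\
\N(v)&:=\int\tau^2\bigl(|Dv|^2+\tau^2v^2\bigr)\,dm .
\end{align*}
The first quantity is the one to be bounded in \eqref{carleman}. The second is stronger, since \eqref{size} gives
\begin{equation}\label{IN}
\I(v)\le\eps\,\N(v).
\end{equation}
We begin with the inequality for the regular part of $h$.

\begin{lm}\label{regular}
For small $\eps$, every $u\in\HH^1$ with $Su\in\LL$ satisfies
\begin{equation}\label{est1}
\|Su\|^2+2\langle Ku,Su\rangle-\int U_tu^2\,dm\ \ge\ c\,\I(u)-C\mu\int_\B\tau^3u^2\,dx .
\end{equation}
\end{lm}

\begin{proof}
By Lemma~\ref{ell}, $u\in H^2(G)$ and, with $n:=\partial_\nu^\A u$,
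\[
Su=\bigl(-\nabla\cdot(\A\nabla u)-Uu,\ L_\Gamma u+n+\ell_tu\bigr).
\]
Put $e:=\A\nabla u\cdot\nabla u\in W^{1,1}(G)$. On $\Gamma$, put $p:=|\nabla\psi|$ and $a:=\A\nu\cdot\nu$. There $\nabla\psi=-p\nu$, so
\begin{equation}\label{bd}
X\cdot\nu=-pa,\qquad X\cdot\nabla u=-pn,\qquad p,\,a,\,q\ge c\qquad\text{on }\Gamma .
\end{equation}
Let $\J:=\I(u)+\int_\Gamma\tau n^2\,d\sigma$, and let $\simeq$ denote equality up to $O(\eps\J)$. The first two bounds in \eqref{size} and Young's inequality give
\begin{equation}\label{negl}
\int_G\bigl(\tau|\nabla u|^2+\mu^2\tau|u||\nabla u|+\eps\mu\tau^3u^2\bigr)\,dx
+\int_\Gamma\bigl(\mu\tau|un|+\eps\tau^3u^2\bigr)\,d\sigma\simeq0 .
\end{equation}
Every error below is bounded by a constant times the left-hand side of \eqref{negl}.

\medskip\noindent\textbf{Step 1. The multiplier.}
Fix $\chi\in C_c^\infty(\B;[0,1])$ with $\chi=1$ on $G_1$, and let $\Lambda:=\beta_0^{-1}(1+\max_\Gamma p|\A|^2)$, where $|\A|$ is the operator norm. Define $\xi=(\xi_1,\xi_2)\in\LL$ by
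\[
\xi_1:=2\tau X\cdot\nabla u+\mu\tau(2q+\chi)u\quad\text{in }G,\qquad \xi_2:=\Lambda\tau u\quad\text{on }\Gamma .
\]
By \eqref{K}, $Ku-\xi$ is $O(\mu\tau|u|)$ in $G$ and $O(\tau|u|)$ on $\Gamma$, so $\|Ku-\xi\|^2\simeq0$. By \eqref{U}, also $\int U_tu^2\,dm\simeq0$. Since $\|Su\|^2+2\langle Ku-\xi,Su\rangle\ge-\|Ku-\xi\|^2$, the left-hand side of \eqref{est1} is at least
\begin{equation}\label{red}
2\langle Su,\xi\rangle-C\eps\J .
\end{equation}

\noindent\textbf{Step 2. The three parts of $\langle Su,\xi\rangle$.}
By \eqref{space} and the symmetry of $\A$,
\[
\A\nabla u\cdot\nabla\xi_1=2\mu\tau(X\cdot\nabla u)^2+\tau X\cdot\nabla e+\mu\tau(2q+\chi)e+O\bigl(\tau|\nabla u|^2+\mu^2\tau|u||\nabla u|\bigr).
\]
Since $\nabla\cdot(\tau X)=\mu\tau q+O(\tau)$, we have
$\int_G\tau X\cdot\nabla e\,dx\simeq-\mu\int_G\tau qe\,dx-\int_\Gamma\tau pae\,d\sigma$.
The trace of $\xi_1$ is $-2\tau pn+2\mu\tau qu$. Green's formula therefore gives
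\begin{equation}\label{p1}
-\int_G\xi_1\nabla\cdot(\A\nabla u)\,dx\simeq\mu\int_G\tau\bigl[2(X\cdot\nabla u)^2+(q+\chi)e\bigr]dx+\int_\Gamma\tau p\,(2n^2-ae)\,d\sigma .
\end{equation}
Next, in $G$ we have $U=\tau^2q+O(\eps\tau^2)$ and
\[
\nabla\cdot(\tau UX)=3\mu\tau^3q^2+\tau^3\nabla\cdot(qX)-\ell_t\nabla\cdot(\tau X)-\tau\tau_tq=3\mu\tau^3q^2+O(\eps\mu\tau^3).
\]
Writing $u\xi_1=\tau X\cdot\nabla(u^2)+\mu\tau(2q+\chi)u^2$ and integrating by parts, we get
\begin{equation}\label{p2}
-\int_GUu\,\xi_1\,dx\simeq\mu\int_G\tau^3q(q-\chi)u^2\,dx+\int_\Gamma\tau^3paq\,u^2\,d\sigma .
\end{equation}
Lastly, $\tau$ is constant on $\Gamma$, so
\begin{equation}\label{p3}
\int_\Gamma(L_\Gamma u+n+\ell_tu)\,\xi_2\,d\sigma\simeq\Lambda\int_\Gamma\tau\A_\Gamma\nabla_\Gamma u\cdot\nabla_\Gamma u\,d\sigma .
\end{equation}

\noindent\textbf{Step 3. Positivity.}
We have $q\ge0$ everywhere and $q\ge c$ outside $G_1$. Hence $q+\chi\ge c$ and $q(q-\chi)\ge c-C\mathbf 1_\B$ in $G$. On $\Gamma$, the number $ae-n^2$ is the Gram determinant of $\nu$ and $\nabla u$ for the inner product defined by $\A$. It does not change when a multiple of $\nu$ is subtracted from $\nabla u$, so
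\begin{equation}\label{gram}
ae-n^2=a\,\A\nabla_\Gamma u\cdot\nabla_\Gamma u-(\A\nabla_\Gamma u\cdot\nu)^2\le|\A|^2|\nabla_\Gamma u|^2 .
\end{equation}
By the choice of $\Lambda$, it follows that
\[
p\,(2n^2-ae)+\Lambda\,\A_\Gamma\nabla_\Gamma u\cdot\nabla_\Gamma u\ge pn^2+|\nabla_\Gamma u|^2 .
\]
Adding \eqref{p1}--\eqref{p3} and using \eqref{bd}, we obtain
$\langle Su,\xi\rangle\ge(c-C\eps)\J-C\mu\int_\B\tau^3u^2\,dx$.
Together with \eqref{red}, this proves \eqref{est1} for small $\eps$.
\end{proof}

The rough part of $h$ needs only ellipticity.

\begin{lm}\label{rough}
There is $\kappa\ge1$, depending only on $G,\B,\beta_0,M,M_\Gamma$, such that $\rho:=\kappa\tau^2$ satisfies $\rho\ge2|U|$ and
\begin{equation}\label{est2}
\|\rho w\|^2+2\langle(S+K)w,\rho w\rangle+\int\rho_tw^2\,dm\ \ge\ c\,\N(w)\qquad\text{for all }w\in\HH^1 .
\end{equation}
\end{lm}

\begin{proof}
By the definitions of $S$ and $K$,
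\[
\langle(S+K)w,\rho w\rangle=\int\bigl(\rho\,\mathbf ADw\cdot Dw+w\,\mathbf ADw\cdot D\rho-\rho Uw^2\bigr)\,dm-\int_G\tau w^2X\cdot\nabla\rho\,dx .
\]
By \eqref{space}--\eqref{U}, we have $|D\rho|\le C\tau\rho$, $|\rho_t|\le2\tau^2\rho$ and $|U|\le C\tau^2$, with $C$ independent of $\kappa$. By Young's inequality, the left-hand side of \eqref{est2} is at least
\[
\int\rho\,\bigl(\beta_0|Dw|^2+(\kappa-C)\tau^2w^2\bigr)\,dm .
\]
Both claims follow on taking $\kappa$ large.
\end{proof}

\section{Main Carleman Estimate: Proof of Theorem~\ref{main}}\label{s4}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\rho=\kappa\tau^2$ as in Lemma~\ref{rough}.

\medskip\noindent\textbf{Step 1. The regularized energy.}
Since $\rho-U\ge\rho/2$, the Lax--Milgram theorem shows that $S+\rho$ has a symmetric positive inverse $R:\HH^{-1}\to\HH^1$. It is of class $C^1$ in $t\in(0,T)$, with $R_t=-R(\rho_t-U_t)R$. Define
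\[
P:=\rho-\rho R\rho .
\]
This operator is deterministic and symmetric. Like multiplication by $\rho$, it is a $C^1$ function of $t\in(0,T)$ with values in the bounded operators on each of $\HH^1$, $\LL$ and $\HH^{-1}$.

Given $y\in\LL$, write $y=u+w$ with $u:=R\rho y\in\HH^1$. The equation $(S+\rho)u=\rho y$ says that
\begin{equation}\label{key}
Py=\rho w=Su .
\end{equation}
Hence $\langle Py,y\rangle=\langle Su,u\rangle+\langle\rho w,w\rangle\ge\int(\rho w^2-|U|u^2)\,dm$. We now use $u^2\le2y^2+2w^2$ and $\rho\ge2|U|$ for a lower bound, and the positivity of $R$ for an upper bound:
\begin{equation}\label{Pbound}
-2\int|U|y^2\,dm\le\langle Py,y\rangle\le\int\rho y^2\,dm .
\end{equation}
Differentiating the definition of $P$ gives
\begin{equation}\label{Pt}
\langle P_ty,y\rangle=\int\bigl(\rho_ty^2-2\rho_tyu+(\rho_t-U_t)u^2\bigr)\,dm=\int(\rho_tw^2-U_tu^2)\,dm .
\end{equation}

\noindent\textbf{Step 2. It\^o's formula.}
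Let $0<\delta<T/2$. On $[\delta,T-\delta]$, the process $h$ satisfies \eqref{conj}, and $d(Ph)=P_th\,dt+P\,dh$ in $\HH^{-1}$. By the mapping properties of $P$, Lemma~\ref{ito} applies to $h$ and $Ph$. As $P$ is symmetric, it yields
\begin{equation}\label{energy}
\E\langle Ph,h\rangle\Big|_\delta^{T-\delta}
=\E\int_\delta^{T-\delta}\Bigl(\mathcal D+2\langle g,Ph\rangle+\langle P\theta\mathbf Z,\theta\mathbf Z\rangle\Bigr)dt,
\end{equation}
where $\mathcal D:=\langle P_th,h\rangle+2\langle(S+K)h,Ph\rangle$.

We bound the integrand from below at any $(t,\omega)$ where $h\in\HH^1$. Decompose $h=u+w$ as in Step~1, so that $u,w\in\HH^1$ and $Su=\rho w\in\LL$. By \eqref{key}, we may pair $(S+K)u$ with $Su$ and $(S+K)w$ with $\rho w$. Using also \eqref{Pt} and $2\|Su\|^2=\|Su\|^2+\|\rho w\|^2$, we find
\begin{equation}\label{split}
\begin{aligned}
\mathcal D={}&\Bigl[\|Su\|^2+2\langle Ku,Su\rangle-\int U_tu^2\,dm\Bigr]\\
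&+\Bigl[\|\rho w\|^2+2\langle(S+K)w,\rho w\rangle+\int\rho_tw^2\,dm\Bigr].
\end{aligned}
\end{equation}
The two brackets are the left-hand sides of \eqref{est1} and \eqref{est2}. Moreover, by \eqref{IN},
\[
\I(u)\ge\tfrac12\I(h)-\eps\N(w),\qquad
\mu\int_\B\tau^3u^2\,dx\le2\mu\int_\B\tau^3h^2\,dx+2\eps\N(w).
\]
We can therefore fix $\eps$ so small that
\begin{equation}\label{D}
\mathcal D\ge c\,\I(h)+c\,\N(w)-C\mu\int_\B\tau^3h^2\,dx .
\end{equation}

\noindent\textbf{Step 3. The sources and the conclusion.}
Since $|D(\theta\rho w)|\le C\theta\tau^2(|Dw|+\tau|w|)$, the Cauchy--Schwarz inequality gives
\[
|\langle g,Ph\rangle|=|\langle g,\rho w\rangle|\le C\bigl(\|\theta f\|+\|\theta\tau\mathbf F\|\bigr)\,\N(w)^{1/2}.
\]
By Young's inequality, the factor $\N(w)^{1/2}$ is absorbed by the term $c\,\N(w)$ in \eqref{D}. For the It\^o correction we use the lower bound in \eqref{Pbound} with $y=\theta\mathbf Z$. Thus \eqref{energy} implies
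\begin{equation}\label{last}
\begin{aligned}
c\,\E\int_\delta^{T-\delta}\I(h)\,dt\le{}&\E\langle Ph,h\rangle\Big|_\delta^{T-\delta}
+C\mu\,\E\int_0^T\!\!\int_\B\tau^3h^2\,dx\,dt\\
&+C\,\E\int_0^T\!\!\int\theta^2\bigl(f^2+\tau^2|\mathbf F|^2+|U|\mathbf Z^2\bigr)\,dm\,dt .
\end{aligned}
\end{equation}
By \eqref{Pbound}, $|\E\langle Ph,h\rangle|\le C\max_{\overline G}(\tau\theta)^2\,\E\|z(t)\|^2$. Here $\E\|z(t)\|^2$ is bounded on $[0,T]$, and by \eqref{weights}, $\tau\theta\to0$ uniformly on $\overline G$ as $t\to0$ or $t\to T$. So the endpoint terms in \eqref{last} vanish as $\delta\to0$, while the left-hand side increases to $c\,\E\int_0^T\I(h)\,dt$.

It remains to return to $z$. We have $\tau=\lambda\mu\varphi$, $\theta z=h$ and $\theta|Dz|\le|Dh|+C\tau|h|$. Hence the left-hand side of \eqref{carleman} is at most $C\,\E\int_0^T\I(h)\,dt$. By \eqref{size} and \eqref{U}, $|U|\le C\lambda^2\mu^2\varphi^2$ in $G$ and $|U|\le\lambda^2\varphi^2$ on $\Gamma$. This proves \eqref{carleman} with $\mu_0=\lambda_0=1/\eps$.
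\end{proof}

\begin{thebibliography}{99}

\bibitem{ACMO} E.~M. Ait Ben Hassi, S.~E. Chorfi, L.~Maniar and O.~Oukdach, \emph{Lipschitz stability for an inverse source problem in anisotropic parabolic equations with dynamic boundary conditions}, Evol. Equ. Control Theory 10 (2021), 837--859.

\bibitem{BBEM1} M.~Baroun, S.~Boulite, A.~Elgrou and L.~Maniar, \emph{Null controllability for stochastic parabolic equations with dynamic boundary conditions}, J. Dyn. Control Syst. 29 (2023), 1727--1756.

\bibitem{BBEM2} M.~Baroun, S.~Boulite, A.~Elgrou and L.~Maniar, \emph{Null controllability for stochastic parabolic equations with convection terms}, arXiv:2306.13202.

\bibitem{BEM} S.~Boulite, A.~Elgrou and L.~Maniar, \emph{Null controllability for stochastic parabolic equations with Robin boundary conditions}, arXiv:2406.08103.

\bibitem{BEMR} S.~Boulite, A.~Elgrou, L.~Maniar and A.~Rhandi, \emph{Carleman estimates for backward anisotropic stochastic parabolic equations with general dynamic boundary conditions and applications}, arXiv:2510.12345.

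\bibitem{CEMZ} S.~E. Chorfi, G.~El Guermai, L.~Maniar and W.~Zouhair, \emph{Impulse null approximate controllability for heat equation with dynamic boundary conditions}, arXiv:2202.13732.

\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{IY} O.~Yu. Imanuvilov and M.~Yamamoto, \emph{Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations}, Publ. Res. Inst. Math. Sci. 39 (2003), 227--274.

\bibitem{Liu} X.~Liu, \emph{Global Carleman estimate for stochastic parabolic equations, and its application}, ESAIM Control Optim. Calc. Var. 20 (2014), 823--839.

\bibitem{LW} Q.~L\"u and Y.~Wang, \emph{From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes}, arXiv:2610.02983.

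\bibitem{MMS} L.~Maniar, M.~Meyries and R.~Schnaubelt, \emph{Null controllability for parabolic equations with dynamic boundary conditions}, Evol. Equ. Control Theory 6 (2017), 381--407.

\bibitem{Moreau} J.-J. Moreau, \emph{Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France 93 (1965), 273--299.

\bibitem{Phung} K.~D. Phung, \emph{Carleman commutator approach in logarithmic convexity for parabolic equations}, arXiv:1802.05949.

\bibitem{PR} C.~Pr\'ev\^ot and M.~R\"ockner, \emph{A Concise Course on Stochastic Partial Differential Equations}, Lecture Notes in Mathematics 1905, Springer, 2007.

\bibitem{TZ} S.~Tang and X.~Zhang, \emph{Null controllability for forward and backward stochastic parabolic equations}, SIAM J. Control Optim. 48 (2009), 2191--2216.

\end{thebibliography}
\end{document}
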